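# Cone-free path-following with self-adjusting weights: complexity bounds for individual constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function subject to $m$ convex constraints, the $i$th of which is described by a self-concordant barrier with parameter $\vartheta_i$. Let $\vartheta=\sum_i\vartheta_i$. Started near the central path, the cone-free primal-dual methods of Nemirovski and Tunçel reduce the bound on the optimality gap by a factor $e^L$, $L\ge1$, in $O(\sqrt\vartheta L)$ iterations. Each iteration evaluates all $m$ barriers.

We give a deterministic method that keeps this bound, from the same start, and strengthens it in two ways. First, for every $i$, it evaluates the $i$th barrier only $O(\sqrt{\vartheta_i}\,[L+\ln(2\vartheta/\vartheta_i)])$ times. Second, its number of iterations is also $O(\sqrt{\vartheta_\star}L+\vartheta_\star\ln 2\vartheta)$. Here $\vartheta_\star\le\vartheta$ is the least total parameter of a weighted sum of the barriers whose Hessian dominates each individual Hessian on the feasible set. The method does not need to know these weights. The second bound is a gain only when $\vartheta_\star$ is much smaller than $\vartheta$, as can happen with many redundant constraints.

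**Key words.** convex optimization, interior-point methods, self-concordant barriers, weighted paths, partial updating

## 1. Introduction

A convex program usually comes as a list of constraints, each with a barrier of its own:

$$c_*=\inf\{\langle c,x\rangle:x\in D\},\qquad D=\{x\in\mathcal E:\ A_ix\in\operatorname{Dom}\Phi_i,\ i=1,\dots,m\}.\tag{1.1}$$

Here $\Phi_i$ is a $\vartheta_i$-self-concordant barrier, and we call the pair $(A_i,\Phi_i)$ a *block*. Put

$$A=(A_1,\dots,A_m),\qquad \Phi(z)=\sum_i\Phi_i(z_i),\qquad F_i(x)=\Phi_i(A_ix),\qquad \vartheta=\sum_i\vartheta_i.$$

Nemirovski and Tunçel [12] showed that primal-dual techniques apply to (1.1) without a conic reformulation, provided the Legendre transformation $\Phi_*$ is known. They call this the Complete Formulation Case. Their path is given by $A^*y=-tc$, $y=\Phi'(Ax)$, and their proximity measure is

$$\Psi(x,y)=\sum_i\Psi_i(x,y),\qquad \Psi_i(x,y)=\Phi_i(A_ix)+\Phi_{i*}(y_i)-\langle y_i,A_ix\rangle .$$

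Their complexity theorem [12, Proposition 5.2] starts from $A^*y_0=-t_0c$ and $\Psi(x_0,y_0)=O(1)$. It produces an $\epsilon$-optimal point and a dual feasible point in $O(\sqrt\vartheta L)$ iterations, where

$$L=\max\Big\{1,\ \ln\frac{3\vartheta}{\epsilon t_0}\Big\}.\tag{1.2}$$

Only the total $\vartheta$ enters this bound. A block with $\vartheta_i=1$ is evaluated as often as all the others, and a redundant block counts as much as an essential one. We address both points.

Call $\omega\in\mathbb R^m_+$ *dominating* if

$$F_j''(x)\preceq\sum_i\omega_iF_i''(x)\qquad\text{for all }j\text{ and all }x\in D.\tag{1.3}$$

Define the *essential parameter* as $\vartheta_\star=\min\{\sum_i\omega_i\vartheta_i:\omega\text{ dominating}\}$. The choice $\omega=(1,\dots,1)$ shows that $\vartheta_\star\le\vartheta$. We prove the following (Theorem 5.1 and Corollary 5.2).

> Under the hypotheses of [12, Proposition 5.2], and with the numbers $\vartheta_i$ known, one deterministic primal-dual method has three properties.
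>
> **A.** It takes $O(\sqrt\vartheta L)$ iterations and solves $O(\sqrt\vartheta L)$ linear systems. All systems of one iteration have the same matrix.
>
> **B.** Its number of iterations is also $O(\sqrt{\vartheta_\star}L+\vartheta_\star\ln2\vartheta)$. It does not use $\vartheta_\star$ or any dominating vector.
>
> **C.** For every $i$, it evaluates block $i$ only $O(\sqrt{\vartheta_i}\,[L+\ln(2\vartheta/\vartheta_i)])$ times.

Up to the additive logarithm, C is the bound that block $i$ would have if it were the only constraint.

For example, the Geometric Programming barrier in [12] consists of $p$ linear blocks and $q$ exponential blocks, each with parameter at most $2$. The bound of [12] allows $O(\sqrt{p+2q}\,L)$ evaluations of each block. Ours is $O(L+\ln(p+2q))$.

One may ask whether C follows simply by evaluating a block only after it has moved. That idea goes back to Karmarkar's partial updating [8], and it underlies the robust path-following analysis that grew out of [2]. The closest results we know are those of Lee, Song and Zhang [10] and of Dong, Lee and Ye [5, Appendix A], which cover general self-concordant blocks. Their analyses control the *total* number of updates, with extra logarithmic factors. The fixed weights allowed in [5] can be tuned to a weighted total chosen in advance. Dong et al. [4] likewise bound a total, for subgradient oracles.

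A bound on a total does not give C for all blocks at once. In fact, Section 6 exhibits a central path along which one linear constraint travels a distance of order $\sqrt\vartheta$ while $t$ grows by a factor of six. We therefore change the path.

As for B, the effect of redundant constraints can be removed by passing to a barrier whose parameter is nearly linear in $\dim\mathcal E$. Lee and Sidford [9] do this efficiently for linear programs, and Song and Zhang [16] do it for semidefinite programs. Those constructions use the special form of the constraints. Cutting-plane methods [17] handle general constraints, but their bounds are linear in the dimension. Properties B and C hold for arbitrary barriers and do not involve the dimension. To our knowledge both are new. The infeasible-start extension of [12] by Karimi and Tunçel [7] is also stated in terms of the total parameter $\vartheta$.

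Our method increases the weight of a block in proportion to the distance that block travels, while the total weight stays bounded. Hence no block can travel far. Several ingredients have precedents:

- Mądry [11] increases the weights of fast-moving constraints in flow problems.
- The comparison with an unknown $\omega$ follows the pattern of Clarkson's reweighting argument [1].
- Pulling the weights towards a floor is the fixed-share device of Herbster and Warmuth [6].

The main technical point is that these weight changes, and the errors caused by outdated barrier information, can be made to perturb the motion only by a contraction.

Section 2 lists the facts on self-concordance that we use. Section 3 defines the states of the method, and Section 4 shows how to update them. Section 5 proves the complexity bounds. Section 6 compares our trajectory with the central path, and Section 7 discusses applications and limitations.

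## 2. Preliminaries on self-concordance

### 2.1. Notation

All spaces are Euclidean. For $H\succ0$ we write $\|h\|_H=\langle h,Hh\rangle^{1/2}$ and $\|g\|^*_H=\|g\|_{H^{-1}}$. We put $\rho(s)=s-\ln(1+s)$. Constants in $O(\cdot)$ are absolute, and arithmetic is exact.

### 2.2. Definitions

A convex $C^3$ function $f$ on an open convex domain is *self-concordant* if it tends to $+\infty$ at the boundary of the domain and satisfies

$$|D^3f(z)[h,h,h]|\le2\langle f''(z)h,h\rangle^{3/2}.$$

It is *nondegenerate* if $f''\succ0$. A nondegenerate self-concordant $f$ is a *$\vartheta$-self-concordant barrier*, $\vartheta\ge1$, if $\|f'(z)\|^*_{f''(z)}\le\sqrt\vartheta$ on its domain.

### 2.3. Basic properties

The following facts are standard; see [13] and [12, Section 2]. Let $f$ be nondegenerate and self-concordant, let $z\in\operatorname{Dom}f$, and let $H=f''(z)$.

**SC.I.** If $R=\|h\|_H<1$, then $z+h\in\operatorname{Dom}f$ and

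$$(1-R)^2H\preceq f''(z+h)\preceq(1-R)^{-2}H.$$

Integrating along the segment gives

$$\|f'(z+h)-f'(z)-Hh\|_H^*\le\frac{R^2}{1-R}.\tag{2.1}$$

**SC.II.** If $z+h\in\operatorname{Dom}f$ and $R=\|h\|_H$, then $f(z+h)-f(z)-\langle f'(z),h\rangle$ is at least $\rho(R)$. It is at most $\rho(-R)$ when $R<1$.

**SC.III.** Let $f$ be a $\vartheta$-self-concordant barrier and $z+h\in\operatorname{Dom}f$. Then $\langle f'(z),h\rangle\le\vartheta$. If also $\langle f'(z),h\rangle\ge0$, then $\|h\|_H\le\vartheta+2\sqrt\vartheta$.

**SC.IV.** The Legendre transformation $f_*(g)=\sup_z[\langle g,z\rangle-f(z)]$ is nondegenerate and self-concordant. The maps $f'$ and $f_*'$ are mutually inverse, and $f_*''(f'(z))=H^{-1}$. If $f$ is a $\vartheta$-self-concordant barrier, then $\operatorname{Dom}f_*$ is closed under multiplication by positive numbers.

**SC.V.** Let $\lambda=\|f'(z)\|_H^*$ be the Newton decrement. The damped Newton step $z-(1+\lambda)^{-1}H^{-1}f'(z)$ stays in the domain and decreases $f$ by at least $\rho(\lambda)$. The new decrement is at most $2\lambda^2$.

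## 3. Weights, local models and states

### 3.1. The setup

The data are:

- nondegenerate $\vartheta_i$-self-concordant barriers $\Phi_i$, together with the numbers $\vartheta_i$;
- linear maps $A_i$ with $\operatorname{Ker}A=\{0\}$ and $D\neq\emptyset$, and a vector $c\ne0$;
- for each $i$, either a *primal oracle* returning $\Phi_i',\Phi_i''$ at a given point, or a *dual oracle* returning $\Phi_{i*}',\Phi_{i*}''$.

An *evaluation of block $i$* is one call to its oracle. We fix the constants

$$\gamma=10^{-2},\qquad\delta=10^{-3},\qquad\eta=10^{-4},\qquad\alpha_0=\frac{\eta}{2\sqrt\vartheta}.$$

They are chosen to make the estimates easy to check. Note that $\gamma\delta=10\delta^2$.

### 3.2. The essential parameter

**Lemma 3.1.** *(i) One has $1\le\vartheta_\star\le\vartheta$.*

*(ii) Suppose that the blocks in a set $S$ already define $D$. Let $\nu\ge1$ be such that $\vartheta_j\le\nu$ for all $j\notin S$. Then $\vartheta_\star\le9\nu^2\sum_{i\in S}\vartheta_i$.*

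*Proof.* (i) The upper bound was noted in the Introduction. For the lower bound, fix $x\in D$ and $h\ne0$. Choose $j$ maximizing $\langle F_j''(x)h,h\rangle$; this maximum is positive. Then (1.3) gives $\sum_i\omega_i\ge1$.

(ii) Let $x\in D$ and $\sum_{i\in S}\langle F_i''(x)h,h\rangle<1$. By SC.I, $x\pm h\in D$. For $j\notin S$, one of the two vectors $\pm A_jh$ has a nonnegative inner product with $\Phi_j'(A_jx)$. Hence SC.III gives $\langle F_j''(x)h,h\rangle\le9\nu^2$. By homogeneity, the vector equal to $9\nu^2$ on $S$ and to zero elsewhere is dominating. ∎

### 3.3. States

The method stays close to the weighted path $A^*y=-tc$, $y_i=w_i\Phi_i'(A_ix)$. Between two evaluations of a block, it replaces $\Phi_i'$ by a linear model.

A *state* consists of a point $x$, a number $t>0$, and the following data for each block:

- an *anchor* $z_i\in\operatorname{Dom}\Phi_i$, with $g_i=\Phi_i'(z_i)$ and $H_i=\Phi_i''(z_i)$;
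- a *weight* $w_i=p_i+q_i$, and its value $\bar w_i$ at the last evaluation;
- an *offset* vector $r_i$, which records the model error found at that evaluation;
- a *clock* $\ell_i$, which determines when the next evaluation is due;
- a *backlog* $b_i$, which bounds the movement not yet entered on the clock.

The part $p_i$ of the weight will yield property C, and the part $q_i$ will yield property B.

Write $\|\cdot\|_i$ and $\|\cdot\|_i^*$ for the norms given by $H_i$. The dual vector of the state is

$$y_i=w_ig_i+\bar w_i\Big[H_i(A_ix-z_i)+\Big(1-\frac{\ell_i}\delta\Big)r_i\Big].\tag{3.1}$$

Thus the offset fades out as the clock runs from $0$ to $\delta$.

**Definition 3.2.** A state is *admissible* if $A^*y=-tc$ and, for all $i$,

$$\begin{aligned}
&\text{(a)}\quad p_i,q_i\ge\tfrac12,\qquad \textstyle\sum_j\vartheta_jp_j\le\vartheta,\qquad\sum_j\vartheta_jq_j\le\vartheta;\\
&\text{(b)}\quad 0\le\ell_i\le1.3\delta,\qquad\bar w_i\ge1,\qquad|\ln(w_i/\bar w_i)|\le\ell_i;\\
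&\text{(c)}\quad \|r_i\|_i^*\le\gamma\delta,\qquad\|A_ix-z_i\|_i\le\ell_i+b_i+\gamma\delta;\\
&\text{(d)}\quad b_i\ge0,\qquad\textstyle\sum_jw_jb_j^2\le\eta^2 .
\end{aligned}$$

It is *fresh* if, in addition, $\ell_i<\delta$ for all $i$.

In an admissible state we have

$$b_i\le\eta,\qquad \max\Big\{\frac{w_i}{\bar w_i},\frac{\bar w_i}{w_i}\Big\}\le1+1.31\delta<1.002,\qquad\sum_iw_i\vartheta_i\le2\vartheta.\tag{3.2}$$

**Lemma 3.3.** *For an admissible state, put $u_i=A_ix-z_i$ and $s_i=y_i/w_i$.*

*(i) One has $\|u_i\|_i\le1.5\delta$ and $\|s_i-g_i\|_i^*\le1.5\delta$. In particular, $x\in D$ and $y\in\operatorname{Dom}\Phi_*$.*

*(ii) The numbers $\|s_i-\Phi_i'(A_ix)\|_i^*$ and $\|\Phi_{i*}'(s_i)-A_ix\|_i$ are at most $16\delta^2$. If $\ell_i\ge\delta$, they are at most $9\delta^2$.*

*Proof.* By (b), (c) and (3.2), $\|u_i\|_i\le1.41\delta$. By (3.1), $s_i=g_i+H_iu_i+e_i$, where

$$e_i=\Big(\frac{\bar w_i}{w_i}-1\Big)H_iu_i+\frac{\bar w_i}{w_i}\Big(1-\frac{\ell_i}\delta\Big)r_i .$$

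Therefore

$$\|e_i\|_i^*\le2\delta^2+10.1\,|1-\ell_i/\delta|\,\delta^2.$$

This is at most $13\delta^2$ in general, and at most $6\delta^2$ when $\ell_i\ge\delta$.

The two estimates in (i) follow. The inclusions follow from SC.I, applied to $\Phi_i$ at $z_i$ and to $\Phi_{i*}$ at $g_i$, and from SC.IV.

For (ii), apply (2.1) at the same two points, and note that $(1.5\delta)^2/(1-1.5\delta)\le3\delta^2$. We get

$$\|\Phi_i'(A_ix)-g_i-H_iu_i\|_i^*\le3\delta^2,\qquad
\|\Phi_{i*}'(s_i)-z_i-u_i-H_i^{-1}e_i\|_i\le3\delta^2 .$$

Hence both numbers in (ii) are at most $3\delta^2+\|e_i\|_i^*$. ∎

### 3.4. Optimality gap

**Lemma 3.4.** *In an admissible state, $\langle c,x\rangle-c_*\le3\vartheta/t$.*

*Proof.* Let $x'\in D$ and $\zeta_i=\Phi_{i*}'(s_i)$, so that $s_i=\Phi_i'(\zeta_i)$. By SC.III and Lemma 3.3,

$$\langle s_i,A_ix'-A_ix\rangle=\langle s_i,A_ix'-\zeta_i\rangle+\langle s_i,\zeta_i-A_ix\rangle
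\le\vartheta_i+16\delta^2(\sqrt{\vartheta_i}+1.5\delta)\le1.5\vartheta_i .$$

Multiply by $w_i$ and sum over $i$. Since $A^*y=-tc$, (3.2) gives $t\langle c,x-x'\rangle\le3\vartheta$. ∎

## 4. How to update a state

### 4.1. Refreshing a block

This is the only operation that calls an oracle. Let $s_i=y_i/w_i$.

- With a primal oracle, the new anchor is $z_i=A_ix$, and the oracle supplies $g_i$ and $H_i$.
- With a dual oracle, take $g_i=s_i$, $z_i=\Phi_{i*}'(s_i)$ and $H_i=[\Phi_{i*}''(s_i)]^{-1}$.

In both cases, using the new anchor, set

$$\bar w_i=w_i,\qquad\ell_i=0,\qquad r_i=s_i-g_i-H_i(A_ix-z_i).\tag{4.1}$$

All other data are kept.

**Lemma 4.1.** *Refreshing a block with $\ell_i\ge\delta$ in an admissible state gives an admissible state with the same $x,y,t$.*

*Proof.* By (3.1) and (4.1), $y_i$ is unchanged. Only condition (c) needs checking. By SC.I and Lemma 3.3(i), the new norms exceed the old ones by a factor of at most $(1-1.5\delta)^{-1}$. Lemma 3.3(ii) then gives, in the new norm and for either oracle,

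$$\|r_i\|_i^*\le\frac{9\delta^2}{1-1.5\delta}\le\gamma\delta .$$

Finally, $\|A_ix-z_i\|_i$ equals $0$ in the primal case and $\|r_i\|_i^*$ in the dual case. ∎

### 4.2. The path-tracing direction

Until the end of Section 4 we fix a fresh state and a stepsize cap $\lambda\in[\alpha_0,\eta]$. For $h\in\mathcal E$ and $a\in\mathbb R^m$ put

$$M=\sum_i\bar w_iA_i^*H_iA_i\succ0,\qquad\sigma_i(h)=\|A_ih\|_i,\qquad\|a\|_{\bar w}=\Big(\sum_i\bar w_ia_i^2\Big)^{1/2}.$$

We shall use the implication

$$Mh=A^*f,\quad\|f_i\|_i^*\le\bar w_ia_i\ \text{ for all }i\quad\Longrightarrow\quad\|\sigma(h)\|_{\bar w}\le\|a\|_{\bar w}.\tag{4.2}$$

It follows from $\|\sigma(h)\|_{\bar w}^2=\langle f,Ah\rangle\le\sum_i\bar w_ia_i\sigma_i(h)$ and the Cauchy–Schwarz inequality.

We want the weights and clocks to respond to the speeds of the blocks. Those speeds depend in turn on the response, so we look for a fixed point. For a trial speed vector $v\in\mathbb R^m_+$, define

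$$\begin{aligned}
\dot p_i(v)&=\gamma p_i\frac{v_i}{\sqrt{\vartheta_i}}-\frac1{10}\Big(p_i-\frac12\Big),\\
\dot q_i(v)&=\gamma q_i\frac{v_i\min\{1,\lambda v_i\}}{\vartheta_i}-\frac\lambda{10}\Big(q_i-\frac12\Big),\\
f_i(v)&=y_i-\big(\dot p_i(v)+\dot q_i(v)\big)g_i+\bar w_i(v_i+1)\frac{r_i}\delta,\\
h(v)&=M^{-1}A^*f(v),\qquad T(v)=\sigma(h(v)).
\end{aligned}\tag{4.3}$$

Let $J$ be the least integer with $10^J\ge2\lambda/\alpha_0$; thus $J\ge1$. Starting from $v^0=0$, compute $v^{j+1}=T(v^j)$, and take $v=v^J$.

**Lemma 4.2.** *One has $\|v\|_{\bar w}\le2\sqrt\vartheta$ and $\lambda\|T(v)-v\|_{\bar w}\le\eta/2$.*

*Proof.* The function $s\mapsto s\min\{1,\lambda s\}$ is $2$-Lipschitz on $\mathbb R_+$. Also $\|g_i\|_i^*\le\sqrt{\vartheta_i}$ and $\|r_i\|_i^*\le\gamma\delta$. For $v',v''\in\mathbb R^m_+$ we therefore have

$$\|f_i(v')-f_i(v'')\|_i^*\le\gamma(p_i+2q_i+\bar w_i)\,|v_i'-v_i''|\le\tfrac1{10}\bar w_i|v_i'-v_i''| .$$

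Since $|T_i(v')-T_i(v'')|\le\sigma_i(h(v')-h(v''))$, (4.2) shows that $T$ is $\frac1{10}$-Lipschitz in $\|\cdot\|_{\bar w}$.

By Lemma 3.3(i) and (3.2),

$$\|f_i(0)\|_i^*\le w_i(\sqrt{\vartheta_i}+1.5\delta)+\tfrac1{10}w_i\sqrt{\vartheta_i}+\gamma\bar w_i\le1.2\,\bar w_i\sqrt{\vartheta_i}.$$

Hence $\|T(0)\|_{\bar w}\le1.2\sqrt{2.004\,\vartheta}\le1.8\sqrt\vartheta$. By induction, $\|v^j\|_{\bar w}\le2\sqrt\vartheta$ for all $j$. Finally,

$$\|T(v)-v\|_{\bar w}\le10^{-J}\cdot2\sqrt\vartheta\le\frac{\alpha_0\sqrt\vartheta}\lambda=\frac\eta{2\lambda}.\qquad∎$$

### 4.3. The step

The backlog is handled by a corrector $h^c=M^{-1}A^*f^c$, where

$$f_i^c=b_i\Big(\bar w_i\frac{r_i}\delta-\frac{\gamma p_i}{\sqrt{\vartheta_i}}\,g_i\Big).$$

We have $\|f_i^c\|_i^*\le3\gamma\bar w_ib_i$. So (4.2), (d) and (3.2) give

$$\|\sigma(h^c)\|_{\bar w}\le\eta/10.\tag{4.4}$$

Choose

$$\alpha=\min\Big\{\lambda,\ \frac\eta{\max_iv_i}\Big\},\qquad d_i=\alpha v_i+b_i,\tag{4.5}$$

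with $\alpha=\lambda$ if $v=0$. Keep the anchors, the offsets and $\bar w$, and set

$$\begin{aligned}
t^+&=(1+\alpha)t,& x^+&=x+\alpha h(v)+h^c,\\
p_i^+&=p_i+\alpha\dot p_i(v)+\gamma p_ib_i/\sqrt{\vartheta_i},\qquad& q_i^+&=q_i+\alpha\dot q_i(v),\\
\ell_i^+&=\ell_i+d_i+\alpha,& b_i^+&=\alpha|T_i(v)-v_i|+\sigma_i(h^c).
\end{aligned}\tag{4.6}$$

The whole step solves $J+2$ linear systems with the matrix $M$.

**Lemma 4.3.** *One has $\alpha\ge\alpha_0$, and the state (4.6) is admissible. Moreover,*

$$\|A_i(x^+-x)\|_i\le\alpha v_i+b_i^+.\tag{4.7}$$

*Proof.* Since $\bar w_i\ge1$, Lemma 4.2 gives $\max_iv_i\le2\sqrt\vartheta$. Hence $\alpha\ge\alpha_0$. The left side of (4.7) is at most $\alpha T_i(v)+\sigma_i(h^c)$, which proves (4.7).

*Dual feasibility.* From the definitions,

$$\alpha f_i(v)+f_i^c=\alpha y_i-(w_i^+-w_i)g_i+\bar w_i(\ell_i^+-\ell_i)r_i/\delta .$$

Comparing with (3.1), we obtain

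$$y_i^+-y_i=\alpha y_i-\big(\alpha f_i(v)+f_i^c\big)+\bar w_iH_iA_i(x^+-x).$$

Apply $A_i^*$ and sum over $i$. The last two terms cancel, because $M(x^+-x)=A^*(\alpha f(v)+f^c)$. Thus $A^*y^+=(1+\alpha)A^*y=-t^+c$.

*Condition (a).* We have

$$\begin{aligned}
p_i^+-\tfrac12&=\Big(1-\frac\alpha{10}\Big)\Big(p_i-\frac12\Big)+\frac{\gamma p_id_i}{\sqrt{\vartheta_i}},\\
q_i^+-\tfrac12&=\Big(1-\frac{\alpha\lambda}{10}\Big)\Big(q_i-\frac12\Big)+\frac{\gamma q_i\alpha v_i\min\{1,\lambda v_i\}}{\vartheta_i}.
\end{aligned}\tag{4.8}$$

Both right sides are nonnegative. Since $\eta=2\alpha_0\sqrt\vartheta\le2\alpha\sqrt\vartheta$,

$$\Big(\sum_iw_id_i^2\Big)^{1/2}\le1.001\,\alpha\|v\|_{\bar w}+\eta\le5\alpha\sqrt\vartheta .$$

By the Cauchy–Schwarz inequality, $\sum_ip_i\sqrt{\vartheta_i}\,d_i\le5\alpha\vartheta$. Also $\sum_iq_iv_i^2\le1.002\|v\|_{\bar w}^2\le5\vartheta$. Since $5\gamma=\frac1{20}$, it follows that

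$$\begin{aligned}
\sum_i\vartheta_i\big(p_i^+-\tfrac12\big)&\le\Big(1-\frac\alpha{10}\Big)\frac\vartheta2+5\gamma\alpha\vartheta=\frac\vartheta2,\\
\sum_i\vartheta_i\big(q_i^+-\tfrac12\big)&\le\Big(1-\frac{\alpha\lambda}{10}\Big)\frac\vartheta2+5\gamma\alpha\lambda\vartheta=\frac\vartheta2 .
\end{aligned}$$

*Condition (b).* Each of $\alpha v_i$, $b_i$ and $\alpha$ is at most $\eta$. The state was fresh, so $\ell_i^+\le\delta+3\eta=1.3\delta$. By (4.8), $|w_i^+-w_i|\le\frac1{10}w_i(d_i+\alpha)$. Hence $|\ln(w_i^+/w_i)|\le d_i+\alpha=\ell_i^+-\ell_i$.

*Condition (c).* The offsets are unchanged. By (4.7),

$$\|A_ix^+-z_i\|_i\le\ell_i+b_i+\gamma\delta+\alpha v_i+b_i^+\le\ell_i^++b_i^++\gamma\delta .$$

*Condition (d).* Lemma 4.2 and (4.4) give $\|b^+\|_{\bar w}\le0.6\eta$. By (b), which is already proved, $w_i^+\le1.002\,\bar w_i$. Hence $\sum_iw_i^+(b_i^+)^2\le\eta^2$. ∎

### 4.4. Growth of the weights

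**Lemma 4.4.** *The step (4.6) satisfies*

$$\ln\frac{p_i^+}{p_i}\ge\frac{d_i}{200\sqrt{\vartheta_i}}-\alpha,\qquad\ln\frac{q_i^+}{q_i}\ge\frac{(\alpha v_i)^2}{200\,\vartheta_i}-\lambda^2 .$$

*Proof.* Since $\alpha\le\lambda$ and $\alpha v_i\le1$, we have $\min\{1,\lambda v_i\}\ge\alpha v_i$. So (4.8) implies

$$\frac{p_i^+}{p_i}\ge1+\frac{\gamma d_i}{\sqrt{\vartheta_i}}-\frac\alpha{10},\qquad\frac{q_i^+}{q_i}\ge1+\frac{\gamma(\alpha v_i)^2}{\vartheta_i}-\frac{\lambda^2}{10}.$$

For $a,a'\in[0,\frac12]$ we have $\ln(1+a-a')\ge\ln(1+a)+\ln(1-a')\ge a/2-2a'$. Both claims follow. ∎

## 5. The reweighted path-following method

Assume that we are given $\epsilon>0$ and a triple $x_0\in D$, $y_0\in\operatorname{Dom}\Phi_*$, $t_0>0$ with

$$A^*y_0=-t_0c,\qquad\Psi_i(x_0,y_0)\le10^{-11}\quad(i=1,\dots,m).\tag{5.1}$$

Corollary 5.2 treats a start with $\Psi=O(1)$. With $L$ as in (1.2), the method is as follows.

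**Initialization.** Set $(x,y,t)=(x_0,y_0,t_0)$, $p_i=q_i=\frac12$ and $b_i=0$. Apply the formulas of Section 4.1 to every block.

**Iteration $k=1,2,\dots$**, carried out as long as $t<3\vartheta/\epsilon$:

1. [path-tracing] Make the step (4.6) with the cap $\lambda_k=\min\{\eta,\,8L/k\}$.
2. [evaluation] Refresh every block with $\ell_i\ge\delta$.

The *length of a curve $x(\tau)$ in block $i$* is $\int\langle F_i''(x)\dot x,\dot x\rangle^{1/2}d\tau$. This is the blockwise version of the length studied in [14]. The *trajectory* of the method is the broken line through its iterates.

**Theorem 5.1.** *In the setup of Section 3.1, assume (5.1). The method stops after finitely many iterations, say $N$, at a triple satisfying*

$$x\in D,\qquad y\in\operatorname{Dom}\Phi_*,\qquad A^*y=-tc,\qquad\langle c,x\rangle-c_*\le\epsilon .$$

*Moreover:*

*(i) $N=O(\sqrt\vartheta L)$. Each iteration solves $O(\ln2\vartheta)$ linear systems with one matrix, and the whole run solves $O(\sqrt\vartheta L)$ systems.*

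*(ii) $N=O\big(\sqrt{\vartheta_\star}\,L+\vartheta_\star\ln2\vartheta\big)$.*

*(iii) For every $i$, the number of evaluations of block $i$ and the length of the trajectory in block $i$ are both*

$$O\Big(\sqrt{\vartheta_i}\,\Big[L+\ln\frac{2\vartheta}{\vartheta_i}\Big]\Big).$$

*Proof.* We first check that the initial state is fresh. With a primal oracle, apply SC.II to $\Phi_{i*}$ at $g_i$. With a dual oracle, apply it to $\Phi_i$ at $z_i$. In both cases

$$\rho(\|r_i\|_i^*)\le\Psi_i(x_0,y_0)\le10^{-11}<\rho(\gamma\delta).$$

Also $\|A_ix_0-z_i\|_i\le\|r_i\|_i^*$. Thus (c) holds, and the other conditions are immediate.

From now on, a subscript $k$ marks the quantities of iteration $k$. Suppose that iteration $k$ is carried out from a fresh state, and that $\alpha_j\ge\alpha_0$ for $1\le j<k$. The stopping rule gives $\sum_{j=1}^{k-1}\ln(1+\alpha_j)<L$. Since $\alpha_j\le\eta$, we get $\sum_{j=1}^{k-1}\alpha_j\le1.001L$.

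It follows that $k\alpha_0\le2L$, and hence $\lambda_k\ge\alpha_0$. Lemmas 4.3 and 4.1 now show that $\alpha_k\ge\alpha_0$ and that the next state is fresh. By induction the method is well defined, and

$$N\le\frac{2L}{\alpha_0},\qquad\sum_{k=1}^N\alpha_k\le2L.\tag{5.2}$$

The properties of the output follow from Lemmas 3.3 and 3.4. For the rest of the proof we may assume $N\ge1$.

(i) The bound on $N$ is (5.2). Iteration $k$ solves $J_k+2$ systems, where $J_k\le1+\log_{10}(2\lambda_k/\alpha_0)$. As $\lambda_k/\alpha_0\le2\sqrt\vartheta$, this number is $O(\ln2\vartheta)$. With $R=16L/\alpha_0$ we also have

$$\sum_{k=1}^N\ln\frac{2\lambda_k}{\alpha_0}\le\ln\frac{R^N}{N!}\le R=O(\sqrt\vartheta L).$$

(ii) Let $K=\{k:N/2<k\le N\}$, so that $|K|\ge N/2$. For $k\in K$ we have $\lambda_k\le16L/N$. Sum the second inequality of Lemma 4.4 over $K$, and use $\frac12\le q_i\le\vartheta$. This gives

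$$\sum_{k\in K}(\alpha_kv_{ik})^2\le200\,\vartheta_i\Big(\ln2\vartheta+\frac{256L^2}N\Big).\tag{5.3}$$

By (4.5), every iteration satisfies at least one of

$$\alpha_k=\eta,\qquad\alpha_k=8L/k,\qquad\alpha_k\max_jv_{jk}=\eta .$$

By (5.2), the first equality holds at most $2L/\eta$ times, and the second at most $N/4$ times.

Consider an iteration of the third kind, and let $\omega$ be a dominating vector attaining $\vartheta_\star$. Since $J_k\ge1$, the speed vector has the form $\sigma(h)$ for some $h\in\mathcal E$. By Lemma 3.3(i) and SC.I, the operators $H_i$ and $\Phi_i''(A_ix)$ agree up to the factors $(1-1.5\delta)^{\pm2}$. So (1.3), applied to $h$, yields

$$\eta^2=\alpha_k^2\max_jv_{jk}^2\le2\sum_i\omega_i(\alpha_kv_{ik})^2 .$$

Multiplying (5.3) by $\omega_i$ and summing over $i$ bounds the number of such iterations in $K$. Altogether,

$$\frac N2\le\frac{2L}\eta+\frac N4+\frac{400\,\vartheta_\star}{\eta^2}\Big(\ln2\vartheta+\frac{256L^2}N\Big).$$

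For $a,a'\ge0$, the inequality $N\le a+a'/N$ implies $N\le a+\sqrt{a'}$. Since $\vartheta_\star\ge1$, (ii) follows.

(iii) Sum the first inequality of Lemma 4.4 over all iterations. Using $\frac12\le p_i\le\vartheta/\vartheta_i$ and (5.2), we get

$$\sum_{k=1}^Nd_{ik}\le200\sqrt{\vartheta_i}\,\Big(\ln\frac{2\vartheta}{\vartheta_i}+2L\Big).\tag{5.4}$$

The clock $\ell_i$ advances by at least $\delta$ between consecutive evaluations of block $i$. Hence the number of these evaluations is at most

$$1+\delta^{-1}\sum_{k=1}^N(d_{ik}+\alpha_k).$$

Both ends of a step are admissible with the same anchors. So SC.I and (4.7) bound the length of the step in block $i$ by $2(\alpha v_i+b_i^+)$. The total length is therefore at most $2(\sum_kd_{ik}+\eta)$. Now (5.2) and (5.4) give both claims. ∎

**Corollary 5.2.** *Assume the Complete Formulation Case, with the numbers $\vartheta_i$ known. Let $x_0\in D$, $y_0\in\operatorname{Dom}\Phi_*$ and $t_0>0$ satisfy $A^*y_0=-t_0c$ and $\Psi(x_0,y_0)\le\kappa$. Then $O(1+\kappa)$ Newton steps produce a triple satisfying (5.1), with the same $t_0$. In particular, if $\kappa=O(1)$, the bounds of Theorem 5.1 on iterations, linear systems and evaluations hold from this start.*

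*Proof.* Let $G(x)=\Phi(Ax)+t_0\langle c,x\rangle$. Then $G\ge-\Phi_*(y_0)$ on $D$, so $G(x_0)-\inf G\le\kappa$. By SC.V, $O(1+\kappa)$ damped Newton steps reach a point $x$ with decrement at most $10^{-6}$. Each step evaluates every block once. Put

$$y=\Phi'(Ax)-\Phi''(Ax)A[G''(x)]^{-1}G'(x).$$

Then $A^*y=-t_0c$, and $\|y-\Phi'(Ax)\|^*_{\Phi''(Ax)}$ equals the decrement. Apply SC.I and SC.II to $\Phi_*$ at $\Phi'(Ax)$. They give $y\in\operatorname{Dom}\Phi_*$ and $\Psi(x,y)\le\rho(-10^{-6})<10^{-11}$. Each $\Psi_i$ is nonnegative, so (5.1) holds. ∎

## 6. Blockwise length of the central path

The central path itself does not satisfy the length bound of Theorem 5.1(iii). Like the examples of [3], the following one bends the path by repeating a constraint.

**Proposition 6.1.** *For arbitrarily large $\vartheta$ there is a linear program with $\vartheta$ inequalities, each equipped with its logarithmic barrier, such that the arc $10\le t\le60$ of the central path has length at least $\sqrt\vartheta/32$ in one of the blocks.*

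*Proof.* Let $n\ge4$ be even. Minimize $-\sum_{j=1}^n(n+j)x_j$ subject to

$$-1<x_j<1,\qquad s:=2n-\sum_jx_j>0,\qquad\zeta:=1+\sum_j(-1)^jx_j>0,$$

where the constraint $s>0$ is listed $60n^2$ times. Then $\vartheta=60n^2+2n+1\le64n^2$. The central path satisfies

$$\frac{2x_j}{1-x_j^2}=t\,(j-\theta)+\frac{(-1)^j}\zeta,\qquad\theta=\frac{60n^2}{ts}-n.\tag{6.1}$$

Let $t\ge10$. The left side of (6.1) is increasing in $x_j$. For odd $j$, (6.1) gives $x_{j+1}>x_j$, and so

$$\zeta=1+\sum_{j\text{ odd}}(x_{j+1}-x_j)>1 .$$

Using $\zeta>1$ in (6.1), we find that all increments $x_{j+1}-x_j$ are positive. Their sum is less than $2$.

Suppose that $\theta=j+\frac12$ with $1\le j<n$. The right side of (6.1) is then at most $-4$ for the index $j$, and at least $4$ for the index $j+1$. Hence $x_j\le-\frac34$ and $x_{j+1}\ge\frac34$. Consequently $\zeta\ge\frac52$ if $j$ is odd, and $\zeta\le\frac32$ if $j$ is even.

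Since $n<s<3n$, we have $\theta>n$ at $t=10$ and $\theta<0$ at $t=60$. By continuity, $\theta$ reaches the values $n-\frac12,\dots,\frac32$ for the first time in this order. The length in the block $\zeta>0$ is the total variation of $\ln\zeta$. It is therefore at least

$$(n-2)\ln\tfrac53\ge\frac n4\ge\frac{\sqrt\vartheta}{32}.\qquad∎$$

Start our method on this path at $t_0=10$, with $\epsilon=1$. It passes through the same range of $t$, and its entire trajectory has length $O(\ln\vartheta)$ in every block.

**Remark 6.2.** Neither term in the length bound of Theorem 5.1(iii) can be dropped, for any trajectory. Minimize $-x$ on $(0,1)$, with $F_1=-\vartheta_1\ln x$ and $F_i=-\vartheta_i\ln(1-x)$ for $i>1$. Let $\vartheta_1\le\vartheta/8$, $t_0=\vartheta/4$ and $\epsilon\le\frac14$, so that $L=\ln(12/\epsilon)$.

The central point at $t_0$ satisfies $x_0\le2\vartheta_1/\vartheta\le\frac14$. Every curve from $x_0$ to an $\epsilon$-optimal point therefore has length at least $\sqrt{\vartheta_1}\ln\frac{3\vartheta}{8\vartheta_1}$ in block $1$. Its length in each block $i>1$ is at least $\sqrt{\vartheta_i}\ln\frac3{4\epsilon}$.

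## 7. Applications and limitations

### 7.1. Applications

The Geometric Programming and Entropy Optimization barriers of [12] are sums of blocks with $\vartheta_i\le2$. Each such block is evaluated $O(L+\ln\vartheta)$ times. This remains true if a large semidefinite block is added to the problem.

The term $\bar w_iA_i^*H_iA_i$ of $M$ changes only when block $i$ is refreshed. So Theorem 5.1(iii) also bounds the number of updates of each term of the Newton matrix.

For an instance of Theorem 5.1(ii), take $m$ convex quadratic constraints with their logarithmic barriers, and suppose that some $k$ of them imply the rest. Lemma 3.1 gives $\vartheta_\star\le9k$. From a start near the path, the number of iterations is then

$$O\big(\min\{\sqrt m\,L,\ \sqrt k\,L+k\ln2m\}\big),$$

in any dimension. The method never identifies the $k$ constraints. This matters because testing redundancy includes maximizing a convex quadratic form over a cube, which is NP-hard.

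### 7.2. Long steps and dual information

Apart from the cap $\lambda_k$, the stepsize (4.5) is limited only by the fastest block. It can therefore be much larger than $\alpha_0$, and this is what makes Theorem 5.1(ii) possible.

Theorem 5.1 needs only one of $\Phi_i$ and $\Phi_{i*}$ for each block, and the choice may differ between blocks. The method still maintains exact dual feasibility. Obtaining dual solutions from a primal barrier alone is known; see [15] and the references there.

### 7.3. Limitations

We do not improve the worst-case order $\sqrt\vartheta L$ of the number of iterations. For $m=1$ our bounds reduce to that of [12].

Each iteration still multiplies vectors by all the stored operators $A_i$ and $H_i$. The saving in evaluations is therefore most useful when evaluating a barrier costs more than such a product.

Remark 6.2 concerns lengths, and it is not a lower bound for arbitrary oracle algorithms. Finally, we assume a feasible start near the path. We have not proved blockwise bounds for the infeasible-start setting of [7].
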